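# Mean-square stability of linear systems over channels with Markov-modulated and unbounded transmission delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-square small gain theorem is proved for multivariable linear feedback loops whose transmission delays need be neither independent nor bounded. The delays are generated by a stationary hidden Markov chain with finitely many states, and the receiver outputs a weighted sum of the packets arriving at each instant. For bounded weights, no moment of the delays is required. The loop is mean-square input-output stable if and only if a deterministic nominal system has finite $\mathbb H_2$ norm and a compact loop gain operator has spectral radius below one. For bounded i.i.d. delays, this gives the criterion of Lu, Li and Su and its multivariable extension. The spectral radius is the limit of those of finite matrices whose orders do not depend on the delay range or the plant order. For rational loops and bounded weights, two sharp moment thresholds are also obtained. With a delay moment of order $1/2$, input-output stability excludes nominal characteristic roots on the unit circle. With a moment of order one, it is equivalent to mean-square stability.

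## 1 Introduction

Packets sent over a network can be delayed, reordered or lost, and each effect can destabilize a feedback loop. Two descriptions of random delays are in common use, and they have led to different kinds of stability tests.

For independent and identically distributed (i.i.d.) delays, exact input-output tests are available. They descend from the small gain theorems for white multiplicative noise [4, 5, 6]. For a scalar loop with bounded i.i.d. delays and a stable nominal system $G$, Lu, Li and Su [1] proved that mean-square input-output stability is equivalent to $\|\Phi G\|_2^2<1$, where $\Phi$ is a spectral factor of the channel uncertainty; see also [3]. They also found the limiting variance and proved equivalence with mean-square stability. Li, Lu and Su [2] extended the criterion to several mutually independent links, again with bounded i.i.d. delays.

For Markovian delays, one usually stores the packets in an augmented state and applies the theory of Markov jump systems [7, 8]. Finite-dimensional systems with more general random coefficients are treated in [9]. This approach needs a bound on the delay, and its dimension grows with that bound and with the plant order. It also certifies exponential decay, which heavy-tailed delays can rule out (Remark 4). Random recursions with infinite memory have been studied under nonnegativity assumptions, for example in [10], but feedback loops do not generally satisfy those assumptions.

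This paper removes both independence and boundedness from the small gain theorem. The channel may be any stationary finite-state hidden Markov channel whose impulse response has a square-integrable $\ell^1$ norm. Its links may be dependent, packets may be lost, and nominal stability is not assumed. The main result, Theorem 1, is a necessary and sufficient condition formed from a time-invariant nominal system and the conditional first and second moments of the channel. It contains the stability criteria of [1] and [2].

Several ingredients come from earlier work. The renewal equation for variances follows [4] and [1], and the notion of a loop gain operator on covariances is due to Bamieh and Filo [6]. Splitting moments by the Markov state is standard [8], and a related first-moment renewal structure appears for pinning models in [11]. The additional step here is to condition the response on the channel state at both its initial and its final time. The resulting uncertainty has orthogonal increments, and its dependence on pending data decays geometrically with the lag, whatever the tail of the delays.

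Section 2 describes the system. Section 3 develops the second-order model of the channel uncertainty, and Section 4 proves the stability theorems. Section 5 gives finite-dimensional tests. Section 6 contains examples, and Section 7 concludes.

Throughout, $|\cdot|$ is the Euclidean or spectral norm, $\rho$ the spectral radius, $\delta$ the Kronecker delta, and $*$ convolution. A sequence $x(0),x(1),\dots$ and its transform $x(z)=\sum_l x(l)z^{-l}$ share a letter. We write $\|x\|_1=\sum_l|x(l)|$ and $\|x\|_2^2=\sum_l|x(l)|^2$, and $x\in\mathbb H_2$ means $\|x\|_2<\infty$.

## 2 Problem Formulation

A linear time-invariant plant $P$ and controller $K$ are connected through a channel $\Delta$. With $L=KP$, the loop is
$$u=L(v-u_d),\qquad u_d=\Delta u .$$
The external input $v$, the transmitted signal $u$ and the received signal $u_d$ take values in $\mathbb R^m$. Modes that cancel in $KP$ are not considered.

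### 2.1 The channel with Markov-modulated delays

Let $h_n=(h_n(l))_{l\ge0}$ be the random $m\times m$ response of the channel to an impulse sent at time $n$. Thus
$$u_d(k)=\sum_{n=0}^k h_n(k-n)u(n).\tag{1}$$
A scalar link with delays $\tau_n\in\{0,1,\dots\}\cup\{\infty\}$ and receiver weights $\alpha_l$ has
$$h_n(l)=\alpha_l\,\mathbf 1\{\tau_n=l\},\tag{2}$$
where $\tau_n=\infty$ denotes a loss. Parallel links give diagonal matrices with such entries.

The channel has a state $\theta_n\in\{1,\dots,\nu\}$, which need not be observed. Put $\mathcal F_n=\sigma(\theta_0,\dots,\theta_n,h_0,\dots,h_{n-1})$.

**Assumption 1.** The conditional law of $(h_n,\theta_{n+1})$ given $\mathcal F_n$ depends only on $\theta_n$, and not on $n$. The transition matrix $Q=[q_{ij}]$ of $\{\theta_n\}$ is irreducible, and $\theta_0$ has the stationary law $\pi$. Moreover, $\mathbf E\|h_0\|_1^2<\infty$.

For links (2) with bounded weights, the last condition holds for every delay distribution. The case $\nu=1$ is the i.i.d. channel. Periodic chains are allowed. Irreducibility is no restriction, since a stationary finite chain is a mixture of irreducible ones, which can be tested separately.

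We write $q_{ij}^{(t)}$ for the entries of $Q^t$ and $\mathbf E_i$ for expectation given $\theta_0=i$. All $\pi_i$ are positive. Given the path of the chain, the $h_n$ are independent, with laws determined by $(\theta_n,\theta_{n+1})$.

### 2.2 The closed loop and its nominal system

**Assumption 2.** There are absolutely summable real matrix sequences $M,N,U,V$ such that
$$L=M^{-1}N,\qquad MV+NU=I,\qquad M(0)=I,\qquad N(0)=0.\tag{3}$$

Every strictly proper rational $L$, stable or not, satisfies Assumption 2 with polynomials in $z^{-1}$. To see this, use deadbeat gains in the state-space formulas for coprime factors [15].

Define the random return difference $f_n=M+N*h_n$. Then $f_n(0)=I$ and $\phi^2:=\max_i\mathbf E_i\|f_0\|_1^2<\infty$. Multiplying the loop equation by $M$ gives
$$\sum_{n=0}^k f_n(k-n)u(n)=w(k),\tag{4}$$
where $w=N*v$ for a system initially at rest. For any $w$, the solution is $u(k)=\sum_{n\le k}\Gamma(k,n)w(n)$. The matrix $\Gamma(k,n)$ depends only on $h_n,\dots,h_{k-1}$, and is set to zero for $n>k$.

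For $c\ge0$, define $\nu m\times\nu m$ matrices by $\mathbf F_c(0)=0$ and the blocks
$$[\mathbf F_c(l)]_{ji}=\mathbf E_i\big[f_0(l+c)\mathbf 1\{\theta_l=j\}\big]
=\sum_{i'}q^{(l-1)}_{i'j}\,\mathbf E_i\big[f_0(l+c)\mathbf 1\{\theta_1=i'\}\big],\quad l\ge1.$$
These satisfy $\|\mathbf F_c\|_1\le\nu\phi$. As power series in $z^{-1}$, let
$$\mathbf F=I+\mathbf F_0,\qquad \mathbf R=\mathbf F^{-1},\qquad \mathbf R_c=\delta(c)I-\mathbf F_c\mathbf R .\tag{5}$$
Note that $\mathbf R_0=\mathbf R$. We call $\mathbf R$ the *nominal system*. For $\nu=1$ it equals $(M+NH)^{-1}$, where $H=\mathbf Eh_0$ is the mean channel.

### 2.3 Stability notions

**Assumption 3.** The input $v$ is a zero-mean white sequence, independent of the channel, with bounded covariances $\Sigma_v(k)$.

**Definition 1.** The system is *mean-square input-output stable* if, starting at rest, $\sup_k\mathbf E|u(k)|^2<\infty$ for every such $v$.

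**Definition 2.** The system is *mean-square stable* if the solution of (4) satisfies $\mathbf E|u(k)|^2\to0$ for every deterministic, finitely supported $w$.

With the polynomial factors above, an initial state of a minimal realization of $L$ produces such a $w$. So do finitely many packets in flight at time zero. Unlike the definitions in [1, 2], neither definition presupposes nominal stability. Assumptions 1–3 are in force from now on.

## 3 Second-order model of the channel uncertainty

In this section $w$ is deterministic and $\|w\|_1<\infty$. The aim is a renewal equation for the second moments of the response.

### 3.1 Conditional mean responses

The contribution to time $k+a$ that is pending at time $k$ is
$$\xi_k(a)=w(k+a)-\sum_{n<k}f_n(k+a-n)u(n),\qquad a\ge0.\tag{6}$$
Then $\xi_0=w$, $u(k)=\xi_k(0)$, and $\xi_{k+1}=A_k\xi_k$, where
$$(A_k\xi)(a)=\xi(a+1)-f_k(a+1)\xi(0).$$

**Lemma 1.** There is a summable nonnegative sequence $\chi$ such that
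$$\mathbf E_i|\xi_k(c)|^2\le3|w(k+c)|^2+\sum_{n<k}\chi(k+c-n)\,\mathbf E_i|u(n)|^2.\tag{7}$$
In particular, $\sup_c\mathbf E_i|\xi_k(c)|^2<\infty$ for each $k$.

*Proof.* The sequences $\mu_p(l)=\max_i\mathbf E_i|f_0(l)|^p$, $p=1,2$, are summable. Proceed by induction on $k$, so that $u(n)$ is square integrable for $n<k$. In (6), split $f_n$ into its conditional mean given $\mathcal F_n$ and a centered part.

By the Cauchy–Schwarz inequality, the sum of the mean terms has second moment at most $\|\mu_1\|_1\sum_n\mu_1(k+c-n)\mathbf E_i|u(n)|^2$. Since $u(n)$ is $\mathcal F_n$-measurable, the centered terms are orthogonal. Their sum has second moment at most $\sum_n\mu_2(k+c-n)\mathbf E_i|u(n)|^2$. Take $\chi=3(\|\mu_1\|_1\mu_1+\mu_2)$. ∎

**Remark 1.** The same splitting applies to (1), conditionally on $v$. Hence bounded variance of $u$ implies bounded variance of $u_d$.

Let $\Xi_t=A_{t-1}\cdots A_0$, with $\Xi_0=I$, and denote its $m\times m$ blocks by $\Xi_t(c,a)$. Row $c$ is supported on $\{0,\dots,t-1\}\cup\{t+c\}$, so the matrix products below involve only finite sums. When $q^{(t)}_{ij}>0$, define
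$$\Psi^{ij}_t=\mathbf E_i[\Xi_t\mid\theta_t=j].$$

**Lemma 2.** We have $[\mathbf R_c(t)]_{ji}=\mathbf E_i[\Xi_t(c,0)\mathbf 1\{\theta_t=j\}]$, and
$$\Psi_t^{ij}(c,a)=\begin{cases}\dfrac1{q^{(t)}_{ij}}\displaystyle\sum_{j'}q^{(a)}_{ij'}[\mathbf R_c(t-a)]_{jj'},&a\le t,\\[3mm] \delta(c+t-a)I,&a\ge t.\end{cases}\tag{8}$$

*Proof.* By (6),
$$\Xi_t(c,0)=\delta(t+c)I-\sum_{n<t}f_n(t+c-n)\Xi_n(0,0).$$
Multiply by $\mathbf 1\{\theta_t=j\}$, condition the $n$th term on $\mathcal F_n$, and take expectations. The block matrices $\tilde{\mathbf R}_c$ of expectations satisfy $\tilde{\mathbf R}_c=\delta(c)I-\mathbf F_c\tilde{\mathbf R}_0$. Taking $c=0$ gives $\tilde{\mathbf R}_0=\mathbf R$, and hence $\tilde{\mathbf R}_c=\mathbf R_c$.

A sequence supported at position $a$ is only shifted during the first $a$ steps. This proves the second case of (8). For $a\le t$ it gives $\Xi_t(c,a)=(A_{t-1}\cdots A_a)(c,0)$, and conditioning on $\theta_a$ proves the first case. ∎

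### 3.2 The channel uncertainty and its memory

For $t\ge1$, define the *channel uncertainty*
$$\Omega_t=\Psi_{t-1}^{\theta_1\theta_t}A_0-\Psi_t^{\theta_0\theta_t}.$$
It is the change in the predicted response when the first transmission is revealed, with the final channel state known throughout. Its blocks are
$$\begin{aligned}
\Omega_t(c,0)&=-\sum_{b\ge0}\Psi_{t-1}^{\theta_1\theta_t}(c,b)f_0(b+1)-\Psi_t^{\theta_0\theta_t}(c,0),\\
\Omega_t(c,a)&=\Psi_{t-1}^{\theta_1\theta_t}(c,a-1)-\Psi_t^{\theta_0\theta_t}(c,a),\qquad a\ge1.
\end{aligned}\tag{9}$$

Put
$$\underline q=\inf\{q_{ij}^{(t)}:q_{ij}^{(t)}>0\},\qquad
\varepsilon_a=\max_{i,i':\,q_{ii'}>0}\sum_j\big|q^{(a-1)}_{i'j}-q^{(a)}_{ij}\big|.$$
Suppose $Q$ has period $p$. By the Perron–Frobenius theorem, $q^{(t)}_{ij}$ vanishes outside the cyclic class reached from $i$ in $t$ steps. On that class it equals $p\pi_j+O(\lambda^t)$ for some $\lambda\in(0,1)$. The two rows compared in $\varepsilon_a$ are supported on the same class. Therefore
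$$\underline q>0,\qquad\varepsilon_a=O(\lambda^a).$$

**Lemma 3.** Almost surely, $\Omega_t(c,a)=0$ for $a\ge t$, and
$$\begin{aligned}
|\Omega_t(c,a)|&\le2\underline q^{-2}\varepsilon_a|\mathbf R_c(t-a)|,\qquad1\le a<t,\\
|\Omega_t(c,0)|&\le\underline q^{-1}\big(|\mathbf R_c|*|f_0|\big)(t)+|f_0(t+c)|.
\end{aligned}\tag{10}$$
If $\mathbf R\in\mathbb H_2$, put $\bar R=1+\nu\phi\|\mathbf R\|_2$, $\beta_0=(1+\bar R/\underline q)\phi$, and $\beta_a=2\bar R\varepsilon_a/\underline q^2$ for $a\ge1$. Then
$$\sum_{t\ge1}\mathbf E_i|\Omega_t(c,a)|^2\le\beta_a^2\qquad\text{for all }i,c,a.\tag{11}$$

*Proof.* For $a\ge t$, the two terms in the second line of (9) agree by (8).

Let $1\le a<t$. Consider the probability vectors $x=q^{(a-1)}_{\theta_1,\cdot}$ and $y=q^{(a)}_{\theta_0,\cdot}$, and the numbers $\bar x=q^{(t-1)}_{\theta_1\theta_t}$ and $\bar y=q^{(t)}_{\theta_0\theta_t}$. Almost surely $\bar x,\bar y\ge\underline q$. The Chapman–Kolmogorov equation gives $|\bar x-\bar y|\le\|x-y\|_1\le\varepsilon_a$. Thus $\|x/\bar x-y/\bar y\|_1\le2\varepsilon_a/\underline q^2$. By (8),
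$$\Omega_t(c,a)=\sum_{j'}\Big(\frac{x_{j'}}{\bar x}-\frac{y_{j'}}{\bar y}\Big)[\mathbf R_c(t-a)]_{\theta_tj'},$$
which proves the first bound in (10).

Equation (8) also gives, for any vector or matrix sequence $w$,
$$|(\Psi_t^{ij}w)(c)|\le\underline q^{-1}(|\mathbf R_c|*|w|)(t)+|w(t+c)|.\tag{12}$$
Apply this at time $t-1$ to the sequence $f_0(\cdot+1)$. Together with $|\Psi^{ij}_t(c,0)|\le\underline q^{-1}|\mathbf R_c(t)|$ and $|f_0(0)|=1$, it yields the second bound in (10).

Finally, Young's inequality gives $\|\mathbf R_c\|_2\le\bar R$, and then (11). ∎

### 3.3 The covariance recursion

Let $\mathcal X$ be the Banach space of families $X=(X_j(a,b))$ of complex $m\times m$ matrices, indexed by $1\le j\le\nu$ and $a,b\ge0$, such that
$$X_j(b,a)=X_j(a,b)^T,\qquad\|X\|=\sup_{a,b}\sum_j|X_j(a,b)|<\infty.$$
Write $X\succeq0$ if every finite principal section of every $X_j$ is real and positive semidefinite. In that case $2|X_j(a,b)|\le\operatorname{tr}X_j(a,a)+\operatorname{tr}X_j(b,b)$. Consequently,
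$$X^n\succeq0,\quad\sum_nX^n\preceq Y,\quad|\zeta_n|\le1\quad\Longrightarrow\quad\Big\|\sum_n\zeta_nX^n\Big\|\le m\|Y\|.\tag{13}$$
Let $J_r$ be the projection that retains the blocks with $a,b\le r$.

Define the order-preserving maps
$$(\mathcal G_tX)_j=\sum_{i:\,q_{ij}^{(t)}>0}q_{ij}^{(t)}\Psi_t^{ij}X_i(\Psi_t^{ij})^T,\qquad
(\mathcal T_tX)_j=\sum_i\mathbf E_i\big[\mathbf 1\{\theta_t=j\}\,\Omega_tX_i\Omega_t^T\big].$$
For fixed $i$ and $w$, let
$$X_j^k(a,b)=\mathbf E_i\big[\xi_k(a)\xi_k(b)^T\mathbf 1\{\theta_k=j\}\big].$$
By Lemma 1, $X^k\in\mathcal X$. The initial value $X^0$ equals $ww^T$ in component $i$ and is zero in the others.

**Lemma 4.** For every $k\ge0$,
$$X^k=\mathcal G_kX^0+\sum_{t=1}^k\mathcal T_tX^{k-t}.\tag{14}$$

*Proof.* Fix $k$. By the Markov property,
$$Z_n:=\mathbf E_i[\xi_k\mid\mathcal F_n,\theta_k]=\Psi_{k-n}^{\theta_n\theta_k}\xi_n,\qquad0\le n\le k.$$
Each coordinate is a square-integrable martingale for the filtration $\mathcal F_n\vee\sigma(\theta_k)$, and $Z_k=\xi_k$. The event $\{\theta_k=j\}$ belongs to the initial σ-field of this filtration. Hence $Z_0$ and the increments remain mutually orthogonal after multiplication by its indicator.

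The term $Z_0$ contributes $(\mathcal G_kX^0)_j$ to $X_j^k$. The increments are
$$Z_{n+1}-Z_n=\big(\Psi_{k-n-1}^{\theta_{n+1}\theta_k}A_n-\Psi_{k-n}^{\theta_n\theta_k}\big)\xi_n .$$
Given $\mathcal F_n$, the bracket and $\theta_k$ have the joint law of $(\Omega_{k-n},\theta_{k-n})$ for a channel started at $\theta_n$. This increment therefore contributes $(\mathcal T_{k-n}X^n)_j$. ∎

**Lemma 5.** Suppose $\mathbf R\in\mathbb H_2$, and put $\beta=\sum_a\beta_a<\infty$. For $0<s\le1$, the entrywise sum $\mathcal T(s)=\sum_{t\ge1}s^t\mathcal T_t$ is an order-preserving operator on $\mathcal X$ of norm at most $\beta^2$. The operator $\mathcal T=\mathcal T(1)$ is compact, and
$$\|\mathcal T-\mathcal TJ_r\|\le d_r:=\beta^2-\Big(\sum_{a\le r}\beta_a\Big)^2=O(\lambda^r).\tag{15}$$
Moreover, $\mathcal GX^0:=\sum_{t\ge0}\mathcal G_tX^0$ belongs to $\mathcal X$.

*Proof.* By (11) and the Cauchy–Schwarz inequality, for all $c,e$,
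$$\sum_t\sum_j|(\mathcal T_tX)_j(c,e)|\le\sum_{a,b}\beta_a\beta_b\sum_i|X_i(a,b)|.\tag{16}$$
This proves convergence and the norm bound. Applied to $X-J_rX$, it proves (15). Thus $\mathcal T$ is a norm limit of finite-rank operators. Finally, (12) gives $\|\mathcal GX^0\|\le(1+\bar R/\underline q)^2\|w\|_1^2$. ∎

For $\mathbf R\in\mathbb H_2$, we call $\mathcal T$ the *loop gain operator* and put
$$\gamma=\rho(\mathcal T).$$
By (8) and (9), $\mathcal T$ is given explicitly by $Q$, $M$, $N$, the nominal system, and the first two moments of $h_0$ conditional on $(\theta_0,\theta_1)$. No second moment of the closed loop enters its definition.

## 4 Criteria for input-output stability and mean-square stability

We first express input-output stability through the energy of the response to $w$.

**Lemma 6.** The system is mean-square input-output stable if and only if
$$\sum_{k\ge0}\mathbf E_i|\Gamma(k,0)|^2<\infty\qquad\text{for every }i.\tag{17}$$
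In that case $\sum_k\mathbf E_i|u(k)|^2<\infty$ for every deterministic summable $w$.

*Proof.* The response at time $k$ to an impulse in $v$ at time $n$ is $g(k,n)=\sum_{l\ge1}\Gamma(k,n+l)N(l)$. By whiteness, independence and stationarity,
$$\mathbf E[u(k)u(k)^T]=\sum_{t=1}^k\mathbf E\big[g(t,0)\Sigma_v(k-t)g(t,0)^T\big].\tag{18}$$
Input-output stability is therefore equivalent to $\sum_t\mathbf E|g(t,0)|^2<\infty$.

If (17) holds, the Markov property and Minkowski's inequality give finite energy for every summable $w$. Taking the columns of $N$ as $w$ proves input-output stability.

Conversely, suppose the system is input-output stable. The matrices $g(k,n)$ depend only on $h_{n+1},h_{n+2},\dots$. Since every $\pi_i$ is positive, there is a constant $C$ with
$$\mathbf E\Big[\sum_k|g(k,n)|^2\,\Big|\,\mathcal F_{n+1}\Big]\le C^2\quad\text{almost surely, for all }n.\tag{19}$$
Let $w(k)=\delta(k)x$ with $x\in\mathbb R^m$. By (3), $w=M*y+N*y'$, where $y=Vx$ and $y'=Ux$. Substitution in (4) shows that $u-y$ is the response to the input $y'-\Delta y$. Thus
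$$u(k)=y(k)+\sum_ng(k,n)y'(n)-\sum_n\sum_{l\ge0}g(k,n+l)h_n(l)y(n).$$
For fixed $n$, condition the last inner sum on $\mathcal F_{n+1}$, with respect to which $h_n$ is measurable. By (19), the tower property and Minkowski's inequality, its conditional energy is at most $C^2\|h_n\|_1^2|y(n)|^2$. Hence
$$\Big(\sum_k\mathbf E|u(k)|^2\Big)^{1/2}\le\|y\|_1+C\|y'\|_1+C\big(\mathbf E\|h_0\|_1^2\big)^{1/2}\|y\|_1 .$$
This proves (17). ∎

Fix $i$ and a summable $w$, and let $0<s\le1$ satisfy $\sum_ks^k\mathbf E_i|u(k)|^2<\infty$. By (7), the entrywise sum $Y(s)=\sum_ks^kX^k$ satisfies
$$\|Y(s)\|\le\sup_c\sum_ks^k\mathbf E_i|\xi_k(c)|^2\le3\|w\|_2^2+\|\chi\|_1\sum_ks^k\mathbf E_i|u(k)|^2.\tag{20}$$
If also $\mathbf R\in\mathbb H_2$, summing (14) gives
$$Y(s)=\sum_ks^k\mathcal G_kX^0+\mathcal T(s)Y(s).\tag{21}$$
The rearrangement is justified by (16) and (20).

The next lemma supplies the necessity argument for both stability notions.

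**Lemma 7.** Suppose $\mathbf R\in\mathbb H_2$ and $\gamma\ge1$. There are a state $i$, a finitely supported $w$, and $c_0>0$ such that
$$\|\mathcal T-\mathcal T(s)\|\,\|Y(s)\|\ge c_0\tag{22}$$
whenever $0<s\le1$ and $\sum_ks^k\mathbf E_i|u(k)|^2<\infty$.

*Proof.* Since $\mathcal T$ is compact, there are a number $\zeta$ with $|\zeta|=\gamma$ and a nonzero bounded functional $\ell$ with $\ell\mathcal T=\zeta\ell$. By (15),
$$\ell(I-J_r)=\zeta^{-1}\ell\mathcal T(I-J_r)\to0 .$$
Thus $\ell$ is nonzero on the range of some $J_r$. That range is spanned by the initial values $X^0$ with $w$ supported on $\{0,\dots,r\}$. Choose $i$ and $w$ with $\ell X^0\ne0$.

Since $\mathcal G_0=I$, equation (21) gives $Y(s)\succeq X^0+\mathcal T(s)Y(s)$. By iteration, $\sum_{n<p}\mathcal T(s)^nX^0\preceq Y(s)$ for every $p$. By (13), the sums
$$S_p=\sum_{n<p}\zeta^{-n}\mathcal T(s)^nX^0$$
have norm at most $m\|Y(s)\|$. From $S_{p+1}=X^0+\zeta^{-1}\mathcal T(s)S_p$ we obtain
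$$\ell S_{p+1}-\ell S_p=\ell X^0-\zeta^{-1}\ell\big(\mathcal T-\mathcal T(s)\big)S_p .$$
The Cesàro averages of the left side tend to zero. Therefore $|\ell X^0|\le m\|\ell\|\,\|\mathcal T-\mathcal T(s)\|\,\|Y(s)\|$. ∎

**Theorem 1.** Under Assumptions 1–3, the system is mean-square input-output stable if and only if
$$\mathbf R\in\mathbb H_2\qquad\text{and}\qquad\gamma<1.\tag{23}$$

*Proof.* Suppose the system is input-output stable. Since $\Xi_t(0,0)=\Gamma(t,0)$, Lemmas 2 and 6 and Jensen's inequality give $\mathbf R\in\mathbb H_2$. If $\gamma\ge1$, Lemma 6 allows $s=1$ in (22), where the left side is zero. Hence $\gamma<1$.

Conversely, suppose (23) holds. Fix $i$ and $w(k)=\delta(k)x$, and put $Y^n=\sum_{k\le n}X^k$. By (14) and positivity, $Y^n\preceq\mathcal GX^0+\mathcal TY^n$. Iterating gives
$$Y^n\preceq\sum_{l<p}\mathcal T^l\mathcal GX^0+\mathcal T^pY^n .$$
Letting $p\to\infty$, we obtain $Y^n\preceq(I-\mathcal T)^{-1}\mathcal GX^0$. Therefore
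$$\sum_{k\le n}\mathbf E_i|u(k)|^2=\sum_j\operatorname{tr}Y^n_j(0,0)$$
is bounded in $n$. This proves (17), and Lemma 6 applies. ∎

The value of $\gamma$ may depend on the factorization and on the Markov representation of the channel. By the theorem, the validity of (23) does not.

**Theorem 2.** If (23) holds and $\Sigma_v(k)\to\Sigma$, then
$$\lim_{k\to\infty}\mathbf E[u(k)u(k)^T]=\sum_j\big[(I-\mathcal T)^{-1}\mathcal GW\big]_j(0,0),\qquad W_j(a,b)=\pi_jN(a)\Sigma N(b)^T.\tag{24}$$

*Proof.* By dominated convergence in (18), the limit is $\sum_t\mathbf E[g(t,0)\Sigma g(t,0)^T]$. By linearity, it suffices to take $\Sigma=xx^T$. Then $g(\cdot,0)x$ solves (4) with $w=Nx$. For each initial state $i$, (21) gives $Y(1)=(I-\mathcal T)^{-1}\mathcal GX^0$. Average over $i$ with weights $\pi_i$ and sum the $(0,0)$ blocks. ∎

**Remark 2.** Delays are sometimes indexed by the time of reception, so that $u_d(k)=\sum_{l\le k}h_k(l)u(k-l)$. This includes $u_d(k)=u(k-\tau_k)$. Theorem 1 also decides this model, provided $L^T$ satisfies Assumption 2.

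Indeed, on the horizon $0,\dots,k$, transpose the block matrix $(I+L\Delta)^{-1}L=L(I+\Delta L)^{-1}$ and reverse time. The result is the closed-loop matrix for $L^T$ and the channel (1) with responses $h_{k-n}^T$ and states $\theta_{k+1-n}$. This reversed channel satisfies Assumption 1, with a transition law independent of $k$. The two systems have the same values $\mathbf E|g(k,0)|^2$, and (18) holds for both. So one is input-output stable exactly when the other is.

Theorems 1 and 2 need no moment of the delays. Moments do matter for the relation to other stability notions. For $\eta>0$, consider the condition
$$\mathbf E\Big[\|f_0\|_1\sum_ll^\eta|f_0(l)|\Big]<\infty.\tag{$\mathrm M_\eta$}$$
For polynomial $M,N$ and links (2) with bounded weights, it holds whenever every link has $\mathbf E[\tau_0^\eta;\,\tau_0<\infty]<\infty$.

**Lemma 8.** Let $0<\eta\le1$. Suppose $(\mathrm M_\eta)$ holds and $\sum_t|\mathbf R(t)|s^t=o((1-s)^{-\eta})$ as $s\uparrow1$. Then $\det\mathbf F(z)\ne0$ for $|z|\ge1$.

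*Proof.* For $|z|>1$, both series converge and $\mathbf R(z)\mathbf F(z)=I$. Suppose $\mathbf F(z_0)x=0$ with $|z_0|=|x|=1$. Since $\|f_0\|_1\ge1$, condition $(\mathrm M_\eta)$ gives $\sum_ll^\eta|\mathbf F(l)|<\infty$. As $1-s^l\le l^\eta(1-s)^\eta$, it follows that $|\mathbf F(z_0/s)x|=O((1-s)^\eta)$. Then $1=|\mathbf R(z_0/s)\mathbf F(z_0/s)x|\to0$, a contradiction. ∎

**Theorem 3.**

1. Under $(\mathrm M_{1/2})$, the system is mean-square input-output stable if and only if $\det\mathbf F(z)\ne0$ for $|z|\ge1$ and $\gamma<1$.
2. Under $(\mathrm M_1)$, it is mean-square stable if and only if it is mean-square input-output stable.

Neither exponent can be lowered, even for scalar rational loops with i.i.d. delays.

*Proof.* Recall Wiener's lemma: an absolutely summable matrix series in $z^{-1}$ that is invertible for $1\le|z|\le\infty$ has an absolutely summable inverse. Thus the determinant condition implies $\mathbf R\in\mathbb H_2$. Conversely, if $\mathbf R\in\mathbb H_2$, the Cauchy–Schwarz inequality applied to the tails gives $\sum_t|\mathbf R(t)|s^t=o((1-s)^{-1/2})$. Part 1 follows from Lemma 8 and Theorem 1.

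For part 2, input-output stability implies mean-square stability by Lemma 6. Now assume mean-square stability. Lemma 2 gives $\mathbf R(t)\to0$, so Lemma 8 applies with $\eta=1$. By Wiener's lemma, $\|\mathbf R\|_1<\infty$. Differentiating $\mathbf F\mathbf R=I$ gives
$$(t\mathbf R(t))_t=-\mathbf R*(l\mathbf F(l))_l*\mathbf R,$$
which is summable. The sums $\sum_l(1+l)|\mathbf F_c(l)|$ are bounded in $c$ by $(\mathrm M_1)$. Hence, by (5), so are the sums $\sum_t(1+t)|\mathbf R_c(t)|$.

Multiply (10) by $\sqrt{1+t}$. Use $1+t\le(1+a)(1+t-a)$ for $0\le a\le t$, Young's inequality, and
$$\Big(\sum_l\sqrt{1+l}\,|f_0(l)|\Big)^2\le\|f_0\|_1\sum_l(1+l)|f_0(l)| .$$
This gives $\sum_tt\,\mathbf E_i|\Omega_t(c,a)|^2\le\tilde\beta_a^2$ for all $i,c$, with finite constants $\tilde\beta_a=O(\sqrt{1+a}\,\lambda^a)$. Since $1-s^t\le t(1-s)$, the argument for (16) yields
$$\|\mathcal T-\mathcal T(s)\|\le(1-s)\Big(\sum_a\tilde\beta_a\Big)^2 .$$
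On the other hand, mean-square stability and (20) give $\|Y(s)\|=o((1-s)^{-1})$ for every $i$ and finitely supported $w$. So (22) fails as $s\uparrow1$, and $\gamma<1$. Theorem 1 completes part 2.

Sharpness is proved in Examples 2 and 3. ∎

## 5 Finite-dimensional stability tests

For $\mathbf R\in\mathbb H_2$, let $T_r$ be the restriction of $J_r\mathcal T$ to the range of $J_r$, and put $\gamma_r=\rho(T_r)$. This is a matrix of order
$$\nu\,\frac{m(r+1)\big(m(r+1)+1\big)}2,$$
whatever the delay range and the order of $L$. Its entries are the absolutely convergent series of Lemma 5.

**Theorem 4.** Suppose $\mathbf R\in\mathbb H_2$.

1. If $Q^r$ has identical rows, then $\gamma=\gamma_r$.
2. In general $\gamma_r\to\gamma$. If $\gamma>0$, the convergence is geometric.
3. Let $\varrho>0$. Suppose $T_r$ has no eigenvalue of modulus $\varrho$ and
$$d_r\Big(1+\beta^2\max_{|z|=\varrho}\|(zI-T_r)^{-1}\|\Big)<\varrho.\tag{25}$$
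Then $\gamma$ and $\gamma_r$ lie strictly on the same side of $\varrho$. These hypotheses hold for all large $r$ if $\mathcal T$ has no eigenvalue of modulus $\varrho$.

*Proof.* The operators $T_r$ and $\mathcal TJ_r$ have the same nonzero spectrum. In part 1, $\varepsilon_a=0$ for $a>r$, so $d_r=0$ and $\mathcal T=\mathcal TJ_r$.

For the other parts, join $\mathcal T$ to $\mathcal TJ_r$ by a line segment. If a circle stays in the resolvent set along the segment, the spectral projections for its interior and exterior vary continuously [14]. Each is therefore zero at one end exactly when it is zero at the other.

If $\gamma=0$, part 2 follows from (15) and upper semicontinuity of the spectral radius. Otherwise, let $\Lambda$ be the finite set of eigenvalues of modulus $\gamma$, and let $p$ be their largest order as poles of the resolvent. Choose $\gamma'\in(0,\gamma)$ above the moduli of all other eigenvalues. There is a constant $C$ such that, for $0<\epsilon\le1$,
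$$\|(zI-\mathcal T)^{-1}\|\le C\epsilon^{-p}\quad\text{when }|z|\ge\gamma'\text{ and }\operatorname{dist}(z,\Lambda)\ge\epsilon .$$
Choose $C'>0$ with $d_r\le C'\lambda^r$, and take $\epsilon=(2CC'\lambda^r)^{1/p}$. For large $r$, the Neumann series shows that all these $z$ stay in the resolvent set along the segment. They include the circles of radius $\epsilon$ about the points of $\Lambda$, so each circle encloses spectrum of $\mathcal TJ_r$. Hence $|\gamma_r-\gamma|\le\epsilon$.

For part 3, use
$$(zI-\mathcal TJ_r)^{-1}=z^{-1}\big[I+\mathcal T(zI-T_r)^{-1}J_r\big].$$
By (15) and (25), the circle $|z|=\varrho$ stays in the resolvent set along the segment. The exterior projection gives the first assertion. If this circle avoids the spectrum of $\mathcal T$, then $(zI-T_r)^{-1}=J_r(zI-\mathcal TJ_r)^{-1}J_r$ is uniformly bounded on it for large $r$. Since $d_r\to0$, (25) follows. ∎

Thus, when $\mathbf R\in\mathbb H_2$ and $\gamma\ne1$, some finite matrix certifies stability or instability. The smallest matrix $T_0$ suffices when the channel state does not affect the mean response.

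**Corollary 1.** Suppose $\mathbf E[h_0\mid\theta_0,\theta_1]=H$ is deterministic, as it is for $\nu=1$. Put $G=(I+LH)^{-1}L$ and $\omega=h_0-H$. The system is mean-square input-output stable if and only if $G\in\mathbb H_2$ and the map
$$(X_i)_i\mapsto\Big(\sum_i\sum_{t\ge1}\mathbf E_i\big[\mathbf 1\{\theta_t=j\}(G*\omega)(t)\,X_i\,(G*\omega)(t)^T\big]\Big)_j\tag{26}$$
on $\nu$-tuples of symmetric $m\times m$ matrices has spectral radius below one. For $G\in\mathbb H_2$, this spectral radius equals $\gamma$.

*Proof.* Let $R=(M+NH)^{-1}$ and $\bar A=\mathbf EA_0$. Conditioning on the path of the chain gives $\Psi_t^{ij}=\bar A^t$ and $[\mathbf R(t)]_{ji}=q_{ij}^{(t)}R(t)$. By (3),
$$G=RN,\qquad R=(I-GH)V+GU .$$
Hence $\mathbf R\in\mathbb H_2$ exactly when $G\in\mathbb H_2$. Only column zero of $\Omega_t=\bar A^{t-1}(A_0-\bar A)$ can be nonzero, and $\Omega_t(0,0)=-(G*\omega)(t)$. Therefore $\mathcal T=\mathcal TJ_0$, and $T_0$ is the map (26). ∎

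**Remark 3.** Consider mutually independent i.i.d. links, where link $b$ has weights $\alpha_{bl}$, delay probabilities $p_{bl}$ and mean channel $H_b$. Then (26) depends only on the diagonal of $X$. By Parseval's identity,
$$\gamma=\rho\left(\Big[\frac1{2\pi}\int_{-\pi}^{\pi}|G_{ab}(e^{\mathrm i\vartheta})|^2\Big(\sum_l\alpha_{bl}^2p_{bl}-|H_b(e^{\mathrm i\vartheta})|^2\Big)d\vartheta\Big]_{a,b}\right).\tag{27}$$
For rational $L$ and bounded delays, $G\in\mathbb H_2$ means that $G$ is stable. The second factor of the integrand is then the spectral density $|\Phi_b|^2$ of [1, 2]. Thus (27) gives the criterion of [2, Theorem 1]. For $m=1$ it gives $\gamma=\|\Phi G\|_2^2$, as in [1, Theorem 1], and (24) becomes $\Sigma\|G\|_2^2/(1-\gamma)$.

**Remark 4.** Stability in Theorem 1 need not be exponential. Take a nonzero scalar rational $L$ with polynomial factors, i.i.d. delays, and $\alpha_l\equiv1$. If $\mathbf E|\Gamma(k,0)|^2$ decays exponentially, then $R$ extends analytically across the unit circle. So $H=(R^{-1}-M)/N$ extends meromorphically. Being bounded for $|z|>1$, it has no pole on the circle. Hence $\Pr\{\tau_0=l\}$ decays exponentially. A test that certifies exponential decay can therefore never succeed for such a loop with heavy-tailed delays.

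## 6 Examples

**Example 1 (dependence changes the answer).** Let $L=\kappa z^{-1}/(1-\kappa z^{-1})$, with $\tau_n\in\{0,1\}$, $\alpha_0=1$ and $\alpha_1=0$. Then $u(k+1)=\kappa\tau_ku(k)+\kappa v(k)$. By (18), the loop is input-output stable exactly when
$$\sum_t\kappa^{2t}\Pr\{\tau_1=\dots=\tau_t=1\}<\infty .$$
For independent fair delays this means $\kappa^2<2$, in agreement with [1].

Now divide time into blocks of length $b\ge3$, with a uniformly random phase. Draw the blocks independently and uniformly from the binary words whose number of zeros has a prescribed parity. Assumption 1 holds, with the position in the block and the running parity as the state. Any $b-1$ of the delays are independent and fair.

With even parity, a block of ones has probability $2^{1-b}$, so stability means $\kappa^2<2^{1-1/b}$. With odd parity, such a block is impossible, and the loop is stable for every $\kappa$. Thus the i.i.d. criterion is neither sufficient nor necessary under independence of any fixed finite order.

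The remaining examples use $\alpha_l\equiv1$ and i.i.d. delays with the Sibuya law
$$H(z)=1-(1-z^{-1})^{\eta_0},\qquad0<\eta_0<1.$$
Here $p_l=\Pr\{\tau_0=l\}$ is positive for $l\ge1$ and has order $l^{-1-\eta_0}$. Thus $\mathbf E\tau_0^\eta<\infty$ exactly when $\eta<\eta_0$.

Take $M=1$ and $N=L$, so that $R=(1+LH)^{-1}$. Since $LHR=1-R$ and $R$ has leading coefficient one, (27) gives, for $R\in\mathbb H_2$,
$$\gamma=\|LR\|_2^2-\|1-R\|_2^2=1-\frac1{2\pi}\int_{-\pi}^{\pi}(1-|L|^2)|R|^2\,d\vartheta.\tag{28}$$

**Example 2 (the exponent $1/2$ is sharp).** Let $L=-(z^{-1}+z^{-2})/2$. For $|z|\ge1$ we have $|H|\le1$, and $|L|<1$ except at $z=1$. Near that point,
$$1+LH=(1-z^{-1})^{\eta_0}+O(|1-z^{-1}|).$$
Hence $|R(z)|$ is comparable to $|1-z^{-1}|^{-\eta_0}$ for $|z|>1$, and $R\in\mathbb H_2$ exactly when $\eta_0<1/2$. In that case (28) gives $\gamma<1$. The loop is then input-output stable, although $\mathbf F=1+LH$ vanishes at $z=1$. Given $\eta<1/2$, a choice $\eta_0\in(\eta,1/2)$ shows that $(\mathrm M_\eta)$ does not suffice in Theorem 3.1.

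The related fact that an infinite-order autoregression can have a unit root and finite variance is due to Giraitis, Surgailis and Škarnulis [12].

**Example 3 (the exponent $1$ is sharp).** Let $L=z^{-1}$. A zero of $1+z^{-1}H$ with $|z|\ge1$ would require $z^{-2}=z^{-3}=-1$, which is impossible. So $R$ is absolutely summable. By (28), $\gamma=1$, and the loop is not input-output stable.

However, $|\Gamma(k,0)|$ is the indicator that $k$ belongs to the sequence $n_0=0$, $n_{p+1}=n_p+1+\tau_{n_p}$. This is an aperiodic renewal process with infinite mean spacing. By the renewal theorem [13, Chapter XIII], the probability of a renewal at $k$ tends to zero. By linearity, the loop is mean-square stable. Given $\eta<1$, a choice $\eta_0\in(\eta,1)$ shows that $(\mathrm M_\eta)$ does not suffice in Theorem 3.2.

## 7 Conclusion

The mean-square small gain theorem for bounded i.i.d. delays has been extended to multivariable loops over stationary finite-state hidden Markov channels with unbounded delays. The exact condition consists of a finite nominal $\mathbb H_2$ norm and a spectral radius below one. That spectral radius comes from a finite matrix when a power of the transition matrix has identical rows. In general it is obtained as a limit of finite-matrix spectral radii, and no closed form is claimed. The moment orders $1/2$ and $1$ are sharp for the determinant form of the criterion and for the equivalence of the two stability notions, respectively. Controller synthesis for dependent delays has not been addressed.
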